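\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Non-homogeneous stochastic linear-quadratic optimal control problems with countably many regimes and unbounded random switching rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider non-homogeneous stochastic linear-quadratic (LQ) problems with multi-dimensional state, uniformly bounded random coefficients and countably many regimes. The switching rates are adapted to the Brownian motion. The total rate out of each regime is only assumed to be pathwise integrable in time, so the regime process may explode. Under the standard positivity conditions, and without any smallness condition, the system of stochastic Riccati equations always has a bounded nonnegative solution. This solution is unique if and only if the regime process cannot explode by the terminal time. In general, the bounded nonnegative solutions are in order-preserving bijection with those of a linear Kolmogorov system. For indefinite weights, we obtain the same bijection between regular Riccati solutions, as defined below, and the solutions of the linear system that make the cost uniformly convex. For each regular solution we find all bounded solutions of the adjoint backward stochastic differential equation (BSDE), together with the optimal feedback and the optimal value.
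\end{abstract}

\textbf{Key words}: stochastic LQ control, regime switching, stochastic Riccati equation, explosion.

\textbf{MSC-classification}: 93E20, 60H30, 60J27.

\section{Introduction}
Since Wonham \cite{Wonham}, stochastic LQ problems have been solved through Riccati equations. For random coefficients the Riccati equation is a matrix-valued BSDE of quadratic growth. Bismut \cite{Bismut} and Peng \cite{Peng} treated particular cases, and Tang \cite{Tang} settled the case of standard positive weights. For non-homogeneous problems, see Kohlmann and Tang \cite{KT} and Shao et al.\ \cite{SXZ}. Du \cite{Du} approached indefinite weights through subsolutions, and Sun et al.\ \cite{SXY} proved solvability when the cost is uniformly convex. Poisson jumps were added by Zhang et al.\ \cite{ZDM} and, for indefinite weights, by Ding et al.\ \cite{DWXZ}.

Regime switching leads to one Riccati equation for each regime, coupled through the generator of a Markov chain. For random coefficients and finitely many regimes, Hu et al.\ \cite{HSX1,HSX2} solved the problem with scalar state. Wen et al.\ \cite{WLXZ} solved the multi-dimensional homogeneous problem under uniform convexity. Chen and Luo \cite{CL} considered the multi-dimensional non-homogeneous problem. They proved unique solvability of the Riccati system and of the adjoint BSDE, and derived the optimal feedback, for standard positive weights and sufficiently small $|DR^{-1}D^\top|$. Here $D$ multiplies the control in the diffusion and $R$ is the control weight. Countably many regimes were studied by Fragoso and Baczynski \cite{FB} for deterministic coefficients.

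In these works on switching, the rates are deterministic and bounded, which makes the coupling a Lipschitz perturbation. This excludes birth and death processes with growing rates, and intensities driven by the Brownian motion. With unbounded rates the chain can make infinitely many jumps in finite time. For the linear Kolmogorov equation, the effect of such an explosion on uniqueness is known from Feller \cite{Feller}, Doob \cite{Doob} and Reuter \cite{Reuter}. We are not aware of a corresponding result for stochastic Riccati equations.

This paper extends the three theorems of \cite{CL} to countably many regimes and random rates. We keep the coefficients uniformly bounded, drop the smallness condition, and require only that the total rate out of each regime be pathwise integrable. The first contribution is a description of all bounded nonnegative solutions of the Riccati system for standard positive weights, and of all regular solutions for indefinite weights. They are parametrized by their limits at the explosion time. Whenever such a solution exists, non-explosion is necessary and sufficient for its uniqueness. The second contribution is the same description for the bounded solutions of the adjoint BSDE. The third is to show that each of these solutions solves an LQ problem with a cost charged at explosion. For standard positive weights we also identify the right solution when the chain is restarted after every explosion. For finitely many regimes and constant rates, solvability of the Riccati equation without smallness is in substance contained in \cite{WLXZ}, and we do not claim it as new.

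We iterate the Picard map used in \cite{CL}, starting from the one-regime theorem of \cite{SXY}. When explosion is possible this map has many fixed points, so it is not a contraction. Convergence comes instead from a stability estimate with respect to a random horizon, whose constants do not involve the rates. The parametrization by harmonic functions is modelled on Dynkin's moderate solutions of semilinear elliptic equations \cite{Dynkin}. The notion of regularity is adapted from the subsolutions of \cite{Du}. We also use the self-improvement of reverse H\"older inequalities (see \cite[Section 3]{DT}) and a convergence argument in the spirit of \cite{BP}.

Section 2 sets up the problem and states the results. Section 3 proves them in the same order.

\section{Formulation of the problem and main results}
Fix $T>0$. Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\PP)$, with augmented filtration $\F^W$. Let $\M$ be a finite or countable set. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $I$ for an identity matrix, and $\la\cdot,\cdot\ra$, $|\cdot|$ for the Frobenius product and norm. The only standing assumption on the rates is the following.

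\medskip\noindent
$(\mathscr A0)$ The processes $q_{ij}$, $i\ne j$, are nonnegative and $\F^W$-predictable. For each $i\in\M$, the sum $q_i:=\sum_{j\ne i}q_{ij}$ satisfies $\int_0^Tq_i(t)\,dt<\infty$ a.s. We put $q_{ii}=-q_i$.
\medskip

Take a Poisson random measure on $(0,T]\times\M\times(0,\infty)$, independent of $W$, whose intensity is the product of the Lebesgue, counting and Lebesgue measures. The regime process $\alpha$ starts at $i_0\in\M$. It moves from its current value $i$ to $j$ at the next atom $(t,j,y)$ with $j\neq i$ and $y\le q_{ij}(t)$. Let $\tau_0=0$, let $\tau_k$ be the $k$-th jump time ($\infty$ if there is none), and set
\[
\zeta=\lim_k\tau_k,\qquad T_k=\tau_k\wedge T,\qquad T_\infty=\zeta\wedge T .
\]
At time $\zeta$ the process is sent to a cemetery state. The rates are \emph{non-explosive} if $\PP(\zeta\le T)=0$ for every $i_0$.

Let $\F=(\mathcal F_t)$ be the usual augmentation of the filtration of $(W,\alpha)$, and $\E_\tau=\E[\,\cdot\mid\mathcal F_\tau]$. By construction, $W$ is an $\F$-Brownian motion, and jumps of $\alpha$ to $j\ne\alpha_{t-}$ have intensity $q_{\alpha_{t-}j}(t)$ before $\zeta$. Given $W$, the process $\alpha$ is Markov, and
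\begin{equation}\label{first}
\PP(\tau_1\in dt,\ \alpha_{\tau_1}=j\mid W)=q_{i_0j}(t)e^{-\int_0^tq_{i_0}ds}dt,\qquad
\PP(\tau_1>T\mid W)=e^{-\int_0^Tq_{i_0}ds}>0 .
\end{equation}

A \emph{family} is a collection $p=(p(\cdot,i))_{i\in\M}$ of $\F^W$-predictable processes such that
\[
\|p\|:=\sup_{i\in\M}\Big\|\sup_{t\le T}|p(t,i)|\Big\|_{L^\infty}<\infty .
\]
It has an \emph{exit value} if, for every initial regime, the limit
\[
p^\partial:=\lim_{k\to\infty}p(T_k,\alpha_{T_k})
\]
exists a.s. Relations between exit values are understood to hold for every initial regime. On $\{\zeta>T\}$ we have $p^\partial=p(T,\alpha_T)$. A continuous family $h$ is \emph{harmonic} if it solves the linear Kolmogorov system
\begin{equation}\label{kol}
dh(t,i)=-\sum_{j\in\M}q_{ij}(t)h(t,j)\,dt+z(t,i)\,dW(t),\qquad i\in\M,
\end{equation}
with $\F^W$-predictable $z(\cdot,i)$ such that $\int_0^T|z(t,i)|^2dt<\infty$ a.s. Let $\HH(\phi)$ be the set of harmonic families with $h(T,i)=\phi(i)$ for all $i$, taking values in the same space as $\phi$. We show in Section 3 that a harmonic family has an exit value and is determined by it. We also show that the exit value of any family $p$ is that of a member of $\HH(p(T,\cdot))$.

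The state $X$, with values in $\R^n$, is governed on $[0,T_\infty]$ by
\begin{equation}\label{state}
dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x .
\end{equation}
In expressions involving $X$, all coefficients are evaluated at $(t,\alpha_t)$. A control is an $\F$-progressive $\R^m$-valued process with $\E\int_0^{T_\infty}|u|^2dt<\infty$. Given $h\in\HH(G)$ and $\psi\in\HH(Gg)$, the cost is
\begin{equation}\label{cost}
\begin{aligned}
J(x,i_0,u)=\E\Big[&\int_0^{T_\infty}\big(\la Q(X-q),X-q\ra+\la R(u-r),u-r\ra\big)dt\\
&+1_{\{\zeta>T\}}\big\la G(\alpha_T)(X(T)-g(\alpha_T)),X(T)-g(\alpha_T)\big\ra\\
&+1_{\{\zeta\le T\}}\big(\la h^\partial X(\zeta),X(\zeta)\ra-2\la\psi^\partial,X(\zeta)\ra\big)\Big].
\end{aligned}
\end{equation}
The last line is a cost charged at explosion. For instance, $h^\partial$ can equal $H(\zeta)$ on $\{\zeta\le T\}$, for any bounded continuous $\F^W$-adapted $\mathbb S^n$-valued $H$. For non-explosive rates the last line vanishes, and \eqref{cost} is the cost of \cite{CL}.

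\medskip\noindent
$(\mathscr A1)$ The processes $A,B,C,D,Q,R,b,\sigma,q,r$, evaluated at $(\cdot,i)$, are $\F^W$-progressive, and $G(i),g(i)$ are $\mathcal F^W_T$-measurable. They have the appropriate sizes and are bounded uniformly in $(t,\omega,i)$. The weights $Q,R,G$ are symmetric.

\medskip\noindent
$(\mathscr A2)$ $Q\ge0$, $G\ge0$, and $R\ge\lambda I$ for a constant $\lambda>0$ independent of $i$.

\medskip\noindent
\textbf{Problem (SLQ).} Given $(x,i_0)$, minimize $J(x,i_0,u)$ over all controls. The infimum is denoted by $V(x,i_0)$.
\medskip

Assumption $(\mathscr A2)$ is used only where stated. For $\lambda>0$, we call $h\in\HH(G)$ \emph{$\lambda$-convex} if, for every $i_0$ and every control $u$,
\begin{equation}\label{convex}
\E\Big[\int_0^{T_\infty}\big(\la QX,X\ra+\la Ru,u\ra\big)dt+\la h^\partial X(T_\infty),X(T_\infty)\ra\Big]\ge\lambda\,\E\int_0^{T_\infty}|u|^2dt ,
\end{equation}
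where $X$ solves \eqref{state} with $x=0$ and $b=\sigma=0$. Let $\HH_c$ be the set of $h\in\HH(G)$ that are $\lambda$-convex for some $\lambda>0$. Under $(\mathscr A2)$ it contains every nonnegative member of $\HH(G)$.

\subsection{Stochastic Riccati equation and adjoint BSDE}
For $P,\Lambda\in\mathbb S^n$, with the coefficients evaluated at $(t,i)$, put
\begin{gather*}
N=R+D^\top PD,\qquad \Gamma=N^{-1}(B^\top P+D^\top PC+D^\top\Lambda),\\
F(t,i,P,\Lambda)=PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q-\Gamma^\top N\Gamma .
\end{gather*}
The stochastic Riccati equation (SRE) is the system
\begin{equation}\label{SRE}
\left\{\begin{aligned}
&dP(t,i)=-\Big[F(t,i,P(t,i),\Lambda(t,i))+\sum_{j\in\M}q_{ij}(t)P(t,j)\Big]dt+\Lambda(t,i)\,dW(t),\\
&N(t,i)>0,\qquad P(T,i)=G(i),\qquad i\in\M .
\end{aligned}\right.
\end{equation}
With the argument $(t,i)$ suppressed, the adjoint BSDE is
\begin{equation}\label{adj}
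\left\{\begin{aligned}
&dK=-\Big[(A-B\Gamma)^\top K+(C-D\Gamma)^\top L+\Gamma^\top(D^\top P\sigma-Rr)+Qq-Pb\\
&\qquad\qquad-(C^\top P+\Lambda)\sigma+\sum_{j\in\M}q_{ij}(t)K(t,j)\Big]dt+L\,dW,\\
&K(T,i)=G(i)g(i),\qquad i\in\M .
\end{aligned}\right.
\end{equation}

\begin{definition}
A \emph{solution} of \eqref{SRE} consists of a continuous $\mathbb S^n$-valued family $P$ and $\F^W$-predictable processes $\Lambda(\cdot,i)$ satisfying \eqref{SRE}, with $\int_0^T(|\Lambda|^2+|F|)dt<\infty$ a.s.\ for each $i$. In particular, $P$ is bounded uniformly in $i$. Solutions $(K,L)$ of \eqref{adj} are defined likewise. We refer to a solution by its first component, which determines the second.
\end{definition}

\begin{definition}
A solution $P$ of \eqref{SRE} is \emph{regular} if, for some $\eps>0$, the system with $R-\eps I$ in place of $R$ has a solution $P_\eps\le P$. In that case $N\ge\eps I$.
\end{definition}

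\begin{remark}
A restriction such as nonnegativity or regularity is needed even for one regime. Let $n=m=1$, $A=B=C=Q=G=0$ and $D=R=1$. Let $Z\ge1$ be a continuous $\F^W$-local martingale with $Z(0)=2$ and $Z(T)=1$. Then both $0$ and $1/Z-1$ solve \eqref{SRE}.
\end{remark}

The only existence result for Riccati equations that we use is the following one-regime theorem.

\begin{lemma}[{\cite[Sections 5 and 6]{SXY}}]\label{SXY}
Consider $dX=(AX+Bu)dt+(CX+Du)dW$ on $[0,T]$ in the filtration $\F^W$, with running cost $\la QX,X\ra+2\la SX,u\ra+\la Ru,u\ra$ and terminal cost $\la GX(T),X(T)\ra$. Let all coefficients be bounded and progressive, with $G$ being $\mathcal F^W_T$-measurable. Suppose that, for some $\delta>0$, the expected cost from $X(0)=0$ is at least $\delta\,\E\int_0^T|u|^2dt$ for all square integrable $u$. Then the equation $dP=-F\,dt+\Lambda\,dW$, $P(T)=G$, with $S$ added to $B^\top P+D^\top PC+D^\top\Lambda$, has a solution with the following properties: $P$ is bounded and continuous, $\Lambda$ is square integrable, $N$ is uniformly positive definite, and $\la P(t)x,x\ra$ is the essential infimum of the conditional cost from $(t,x)$.
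\end{lemma}

\subsection{Main results}
The first theorem describes the solutions of the Riccati system.

\begin{theorem}\label{th1}
Assume $(\mathscr A0)$ and $(\mathscr A1)$.
\begin{enumerate}
\item[(i)] Every solution of SRE \eqref{SRE} has an exit value. The relation $P^\partial=h^\partial$ defines a bijection between the regular solutions $P$ and the elements $h$ of $\HH_c$.
\item[(ii)] Let $P,P'$ correspond to $\lambda$-convex $h,h'$. Then $P\le P'$ if and only if $h\le h'$, and
\[
\|P\|\le c,\qquad \|h-h'\|\le\|P-P'\|\le c\,\|h-h'\| .
\]
The constant $c$ depends only on $\lambda,T,n,m,\|h\|,\|h'\|$ and the bounds in $(\mathscr A1)$. It does not depend on $\M$ or on the rates.
\item[(iii)] Suppose $\HH_c\neq\emptyset$. If the rates are non-explosive, there is exactly one regular solution. Otherwise there are uncountably many.
\item[(iv)] Under $(\mathscr A2)$, every nonnegative solution is regular, and the nonnegative solutions correspond exactly to the nonnegative members of $\HH(G)$. A smallest nonnegative solution exists. It is the only nonnegative solution if and only if the rates are non-explosive.
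\item[(v)] If $\int_0^Tq_i\,dt$ is bounded for a given $i$, then $\int\Lambda(t,i)\,dW$ is a BMO martingale for every solution.
\end{enumerate}
\end{theorem}

The adjoint equation has the same structure.

\begin{theorem}\label{th2}
Assume $(\mathscr A0)$ and $(\mathscr A1)$, and let $P$ be a regular solution of \eqref{SRE}. Every solution $K$ of BSDE \eqref{adj} has an exit value, and $K^\partial=\psi^\partial$ defines a bijection between the solutions $K$ and the elements $\psi$ of $\HH(Gg)$. A solution always exists, and it is unique if and only if the rates are non-explosive. If $\int_0^Tq_i\,dt$ is bounded, then $\int L(t,i)\,dW$ is a BMO martingale.
\end{theorem}

Each pair $(P,K)$ obtained in this way solves a control problem. Set
\begin{align*}
v&=N^{-1}\big(B^\top K+D^\top L+Rr-D^\top P\sigma\big),\\
\chi&=\la Qq,q\ra+\la Rr,r\ra+\la P\sigma,\sigma\ra-2\la K,b\ra-2\la L,\sigma\ra-\la Nv,v\ra .
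\end{align*}

\begin{theorem}\label{th3}
Assume $(\mathscr A0)$ and $(\mathscr A1)$. Let $h\in\HH_c$ and $\psi\in\HH(Gg)$, and let $P,K$ be the corresponding solutions. Problem (SLQ) has a unique optimal control, given by the feedback
\begin{equation}\label{fb}
u^*(t,X,i)=-\Gamma(t,i)X+v(t,i),
\end{equation}
and
\begin{equation}\label{val}
V(x,i_0)=\la P(0,i_0)x,x\ra-2\la K(0,i_0),x\ra+\E\Big[1_{\{\zeta>T\}}\la Gg,g\ra(\alpha_T)+\int_0^{T_\infty}\chi(t,\alpha_t)\,dt\Big].
\end{equation}
\end{theorem}

An explosive chain can also be continued up to time $T$. Following \cite{Doob}, fix a probability vector $\pi$ on $\M$, and restart $\alpha$ at each explosion time from an independent sample of $\pi$. The \emph{restarted problem} uses this process and the filtration it generates with $W$. Its cost consists of the running cost on $[0,T]$ and the terminal cost at $T$. The rates do not depend on $\pi$, so $\pi$ enters through a boundary condition.

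\begin{theorem}\label{th4}
Assume $(\mathscr A0)$--$(\mathscr A2)$. There is exactly one pair of solutions $P\ge0$ of \eqref{SRE} and $K$ of \eqref{adj} such that
\begin{equation}\label{bc}
P^\partial=\sum_j\pi_jP(\zeta,j),\qquad K^\partial=\sum_j\pi_jK(\zeta,j)\qquad\text{on }\{\zeta\le T\}.
\end{equation}
For this pair, \eqref{fb} is the unique optimal control of the restarted problem. The value is given by \eqref{val}, with $T$ in place of $T_\infty$ and without the indicator.
\end{theorem}

\begin{remark}
If $\M$ is finite, the expected number of jumps given $W$ is at most $\int_0^T\max_iq_i\,dt<\infty$, so the rates are non-explosive. For constant rates we thus recover Theorems 2.6--2.8 of \cite{CL}, including the BMO properties, with no condition on $|DR^{-1}D^\top|$. For the pure birth process on $\{1,2,\dots\}$ with $q_{i,i+1}=i^a$, the nonnegative solution is unique exactly when $a\le1$. This holds for every $T$ and all coefficients satisfying $(\mathscr A1)$ and $(\mathscr A2)$.
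\end{remark}

\begin{remark}
Without the hypothesis of Theorem \ref{th1}(v), $\Lambda(\cdot,i)$ need not be square integrable, even for three regimes. Let $n=m=1$, $A=B=C=D=Q=0$ and $R=1$. Take an $\mathcal F^W_{T/2}$-measurable $\eta$ with $\E\eta^2=\infty$, and put $\phi=\eta1_{(T/2,T]}$ and $Z=\int\phi\,dW$. Let the only nonzero jump rates be
\[
q_{21}=\frac{\phi^2(\sin Z)^-}{2(2+\sin Z)},\qquad q_{23}=\frac{\phi^2(\sin Z)^+}{2(2-\sin Z)} .
\]
Then $P=(0,\,2+\sin Z,\,4)$ is the unique nonnegative solution for $G=P(T)$, and $\Lambda(\cdot,2)=\phi\cos Z$. Since $\E[\cos^2Z(t)\mid\eta]\ge\frac12$, we have $\E\int_0^T|\Lambda(t,2)|^2dt=\infty$.
\end{remark}

\section{Proofs of the main results}
\subsection{Solvability of SRE \eqref{SRE}}
We estimate solutions along the path of $\alpha$, where the coupling term is absorbed into a martingale. Two elementary facts connect this viewpoint with the system.

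\emph{Gluing.} Let $y^0,\dots,y^k$ be families such that, for $1\le l\le k$,
\[
dy^l(t,i)=-\Big[f^l(t,i)+\sum_{j\ne i}q_{ij}(t)\big(y^{l-1}(t,j)-y^l(t,i)\big)\Big]dt+z^l(t,i)\,dW .
\]
Put $\mathsf y(t)=y^{k-l}(t,\alpha_t)$ for $\tau_l\le t<\tau_{l+1}$, and define $\mathsf f,\mathsf z$ in the same way. Then
\begin{equation}\label{glue}
d\mathsf y=-\mathsf f\,dt+\mathsf z\,dW+d\mathsf M\qquad\text{on }[0,T_k],
\end{equation}
where the martingale $\mathsf M$ is the compensated sum of the jumps of $\mathsf y$. For \eqref{glue} on $[T_1,T_k]$, the family $y^k$ is not needed.

\emph{Transfer.} By \eqref{first}, an $\mathcal F^W_T$-measurable relation that holds a.s.\ on $\{\tau_1>T\}$ holds a.s. The same is true of convergence in probability of $\mathcal F^W_T$-measurable variables. On this event $\mathsf y=y^k(\cdot,i_0)$. Hence bounds, inequalities and convergence pass from $\mathsf y$ to $y^k(\cdot,i_0)$.

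\medskip
In the next two lemmas, the filtration is any filtration satisfying the usual conditions in which $W$ is a Brownian motion, and $A,B,C,D,Q,R$ are bounded progressive processes. Constants may always depend on $T,n,m$ and the bounds of these processes.

A \emph{terminal pair} $(\kappa,\xi)$ consists of a stopping time $\kappa\le T$ and a bounded $\mathcal F_\kappa$-measurable $\xi\in\mathbb S^n$. For a stopping time $\tau\le T$, $x\in L^2(\mathcal F_\tau)$ and square integrable $u$, let
\[
J_\tau(x;u)=\E_\tau\Big[\int_\tau^{\kappa\vee\tau}\big(\la QX,X\ra+\la Ru,u\ra\big)dt+\la\xi X(\kappa\vee\tau),X(\kappa\vee\tau)\ra\Big],
\]
where $dX=(AX+Bu)dt+(CX+Du)dW$ and $X(\tau)=x$. Integrals and suprema without limits are taken over $[\tau,\kappa\vee\tau]$. The pair is \emph{$\lambda$-convex} if $J_\tau(0;u)\ge\lambda\E_\tau\int|u|^2dt$ for all $\tau$ and $u$. It suffices to check this in expectation for $\tau=0$, as one sees by using the controls $1_E1_{(\tau,T]}u$ with $E\in\mathcal F_\tau$.

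A \emph{Riccati process} for $(\kappa,\xi)$ is a bounded adapted c\`adl\`ag $\mathbb S^n$-valued process $\sP$, equal to $\xi$ on $[\kappa,T]$, such that
\[
d\sP=-F(\sP,\Lambda)\,dt+\Lambda\,dW+d\mathsf M,\qquad N>0\qquad\text{on }[0,\kappa].
\]
Here $\mathsf M$ is a local martingale with $[\mathsf M,W]=0$, and $|\Lambda|^2+|F|$ is pathwise integrable. By It\^o's formula, for any pathwise square integrable $u$ the process
\begin{equation}\label{lm}
\la\sP X,X\ra+\int_\tau^\cdot\Big(\la QX,X\ra+\la Ru,u\ra-\la N(u+\Gamma X),u+\Gamma X\ra\Big)dt
\end{equation}
is a local martingale on $[\tau,\kappa\vee\tau]$. If $u$ is square integrable, then so is $\sup|X|$. Localization, with dominated and monotone convergence, then gives
\begin{equation}\label{sq}
J_\tau(x;u)=\la\sP(\tau)x,x\ra+\E_\tau\int\la N(u+\Gamma X),u+\Gamma X\ra\,dt .
\end{equation}
If $N$ is uniformly positive definite, then $\int|\Gamma|^2dt<\infty$ a.s., and the closed-loop equation with $u=-\Gamma X$ has a unique continuous solution. We call $\sP$ \emph{optimal} if, in addition, this control is square integrable for all $\tau$ and $x\in L^2(\mathcal F_\tau)$. In that case
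\begin{equation}\label{min}
\la\sP(\tau)x,x\ra=\min_uJ_\tau(x;u).
\end{equation}
So a terminal pair has at most one optimal Riccati process. These notions, and part (ii) below, apply equally on an interval $[\kappa_0,\kappa]$, with $\tau\ge\kappa_0$.

\begin{lemma}\label{basic}
Let $\sP$ be a Riccati process for $(\kappa,\xi)$.
\begin{enumerate}
\item[(i)] $\E_\tau\int(|\Lambda|^2+|F|)dt\le c$, where $c$ depends on the bound of $\sP$. This remains true if the equation has an additional drift $f$ with $\int_0^T|f|dt$ bounded, and $c$ then depends on that bound too.
\item[(ii)] The process $\sP$ is optimal in each of the following cases.

(a) For some $\eps>0$ there is a Riccati process $\sP_\eps\le\sP$ on the same interval, for the weight $R-\eps I$. In this case $N\ge\eps I$ and $(\kappa,\xi)$ is $\eps$-convex.

(b) $R\ge\lambda I$ with $\lambda>0$, $Q\ge0$ and $\sP\ge0$.
\item[(iii)] Let $\sP$ be optimal and $(\kappa,\xi)$ be $\lambda$-convex. There are $c,\delta>0$, depending only on $\lambda$ and a bound for $|\xi|$, such that $|\sP|\le c$ and the closed loop started from a unit vector at time $\tau$ satisfies
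\[
\E_\tau\int|u|^2dt+\E_\tau\sup|X|^{2+\delta}\le c .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $c_1$ with $\sP+c_1I\ge I$. Then
\[
|\Lambda|^2-2\la\sP+c_1I,F\ra\ge\tfrac12|\Lambda|^2+2\operatorname{tr}(\Gamma^\top N\Gamma)-c .
\]
Apply It\^o's formula to the bounded process $|\sP+c_1I|^2$, discard the quadratic variation of $\mathsf M$, and localize. This bounds the conditional expectation of the integral of $|\Lambda|^2+\operatorname{tr}(\Gamma^\top N\Gamma)$, and hence that of $|F|$. An additional drift contributes at most $c\int|f|dt$.

(ii) In case (a), $N\ge N_\eps+\eps I\ge \eps I$, where $N_\eps,\Gamma_\eps$ belong to $\sP_\eps$. Take $u=-\Gamma X$, and subtract \eqref{lm} for $\sP_\eps$ from \eqref{lm} for $\sP$. This shows that
\[
\la(\sP-\sP_\eps)X,X\ra+\int_\tau^\cdot\Big(\eps|u|^2+\la N_\eps(u+\Gamma_\eps X),u+\Gamma_\eps X\ra\Big)dt
\]
is a nonnegative local martingale with integrable initial value. So $u$ is square integrable. The $\eps$-convexity follows from \eqref{sq} for $\sP_\eps$ and from $\xi\ge\sP_\eps(\kappa)$. In case (b), $N\ge\lambda I$, and \eqref{lm} with $u=-\Gamma X$ is a local martingale dominating $\lambda\int_\tau^\cdot|u|^2dt$.

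(iii) Write $U^2=\E_\tau\int|u|^2dt$, and split the state into the parts generated by $x$ and by $u$. Standard SDE estimates give
\[
J_\tau(x;u)\ge\lambda U^2-c|x|U-c|x|^2,\qquad J_\tau(x;0)\le c|x|^2 .
\]
By \eqref{min}, $|\sP|\le c$, and the closed loop satisfies $U^2\le c|x|^2$. Therefore $\E_\tau\sup|X|^2\le c_0|x|^2$ for all $\tau$ and $x\in L^2(\mathcal F_\tau)$, with some $c_0\ge1$.

Now let $|x|=1$ and $X_*=\sup|X|$. For $y>1$, apply the last bound at the first time that $|X|$ reaches $y$:
\[
\E_\tau\big[X_*^21_{\{X_*\ge y\}}\big]\le c_0y^2\,\E_\tau1_{\{X_*\ge y\}} .
\]
Multiplying by $\delta y^{\delta-1}$ and integrating over $(1,l)$, we get
\[
\E_\tau(X_*\wedge l)^{2+\delta}\le c_0+\frac{c_0\delta}{2+\delta}\,\E_\tau(X_*\wedge l)^{2+\delta}.
\]
Take $\delta=1/c_0$ and let $l\to\infty$.
\end{proof}

The next estimate takes the place of the contraction property. We write ucp for uniform convergence on $[0,T]$ in probability.

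\begin{lemma}\label{stab}
Let $\sP,\sP'$ be optimal Riccati processes for $\lambda$-convex pairs $(\kappa,\xi)$, $(\kappa',\xi')$ with $\kappa\le\kappa'$. There are $c,\theta>0$, depending only on $\lambda$ and a bound for $|\xi|,|\xi'|$, such that
\begin{equation}\label{stabeq}
|\sP(t)-\sP'(t)|\le c\,\big(\E_t\big[|\xi-\xi'|+\kappa'-\kappa\big]\big)^\theta,\qquad t\in[0,T].
\end{equation}
In particular, let $\sP^k$ be optimal for $\lambda$-convex pairs $(\kappa_k,\xi_k)$, where $\kappa_k$ increases and the $\xi_k$ are uniformly bounded and converge a.s. Then $\sP^k$ converges in ucp.
\end{lemma}

\begin{proof}
Fix $t$ and a unit vector $x$. Write $\kappa,\kappa'$ for $\kappa\vee t,\kappa'\vee t$, which does not increase $\kappa'-\kappa$. Denote the two costs by $J_t,J'_t$. Put
\[
\Delta=|\xi-\xi'|+\kappa'-\kappa,\qquad \theta=\frac{\delta}{4+2\delta},\qquad a=(\E_t\Delta)^\theta ,
\]
with $\delta$ from Lemma \ref{basic}(iii). Both $\Delta$ and $a$ are bounded.

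Let $u$ be either of the two optimal controls from $(t,x)$, replaced by zero after $\kappa$. Let $X$ be its state on $[t,\kappa']$, and $X_*=\sup_{[t,\kappa']}|X|$. Lemma \ref{basic}(iii), together with the moment bound for the uncontrolled equation after $\kappa$, gives $\E_tX_*^{2+\delta}\le c$. By H\"older's inequality, $\E_t[\Delta X_*^2]\le ca^2$. Since $X$ is uncontrolled on $[\kappa,\kappa']$, it follows that
\begin{equation}\label{small}
\E_t|X(\kappa')-X(\kappa)|^2+\E_t|\xi'X(\kappa')-\xi X(\kappa)|^2+\E_t\big[(\kappa'-\kappa)X_*^2\big]\le ca^2 .
\end{equation}
Consequently,
\begin{equation}\label{JJ}
|J'_t(x;u)-J_t(x;u)|\le ca .
\end{equation}
Choosing the control that is optimal for $\sP$, we get $\la\sP'(t)x,x\ra\le\la\sP(t)x,x\ra+ca$.

For the reverse inequality, write the control that is optimal for $\sP'$ as $u+\hat u$, where $u$ vanishes after $\kappa$ and $\hat u$ vanishes up to $\kappa$. Let $\hat X$ be the state generated by $\hat u$ from $0$. Then $\E_t\sup|\hat X|^2+\E_t\int|\hat u|^2ds\le c$. Since $J'_t(0;\hat u)\ge0$ and $\la Ru,\hat u\ra=0$,
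\[
\la\sP'(t)x,x\ra\ge J'_t(x;u)+2\,\E_t\Big[\int_\kappa^{\kappa'}\la QX,\hat X\ra ds+\la\xi'X(\kappa')-\xi X(\kappa),\hat X(\kappa')\ra+\la\xi X(\kappa),\hat X(\kappa')\ra\Big].
\]
The vector $\xi X(\kappa)$ is $\mathcal F_\kappa$-measurable, so the stochastic integral drops out of the last term:
\[
\E_t\la\xi X(\kappa),\hat X(\kappa')\ra=\E_t\int_\kappa^{\kappa'}\la\xi X(\kappa),A\hat X+B\hat u\ra\,ds .
\]
By the Cauchy--Schwarz inequality and \eqref{small}, each of the three terms has conditional expectation of modulus at most $ca$. With \eqref{JJ} and \eqref{min} we obtain $\la\sP'(t)x,x\ra\ge\la\sP(t)x,x\ra-ca$.

This proves \eqref{stabeq}, which holds for all $t$ simultaneously by right-continuity. The last assertion follows from Doob's maximal inequality.
\end{proof}

We return to the setting of Section 2. The following lemma lets us pass to the limit in the quadratic term.

\begin{lemma}\label{closed}
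Fix $i$ and an $\F^W$-stopping time $\vartheta\le T$. Suppose that, in $\F^W$,
\[
dP^k=-\big[F(t,i,P^k,\Lambda^k)+f^k\big]dt+\Lambda^k\,dW\qquad\text{on }[0,\vartheta],
\]
with $|P^k|\le c$, $R+D^\top P^kD\ge\lambda I$ for some $\lambda>0$, and $|f^k|\le cq_i$. If $\sup_{[0,\vartheta]}|P^k-P|$ and $\int_0^\vartheta|f^k-f|dt$ tend to $0$ in probability, then $P$ satisfies the same equation with $f$ and some pathwise square integrable $\Lambda$.
\end{lemma}

\begin{proof}
By $(\mathscr A0)$ and stopping, we may assume that $\int_0^\vartheta q_i\,dt$ is bounded. By Lemma \ref{basic}(i), the variables
\[
U_k=\int_0^\vartheta\big(|\Lambda^k|^2+|F(t,i,P^k,\Lambda^k)|+|f^k|\big)dt
\]
are bounded in $L^1$. With $d_{kl}=\sup_{[0,\vartheta]}|P^k-P^l|$, It\^o's formula gives
\[
\int_0^\vartheta|\Lambda^k-\Lambda^l|^2dt\le d_{kl}^2+2d_{kl}(U_k+U_l)+2\Big|\int_0^\vartheta\la P^k-P^l,\Lambda^k-\Lambda^l\ra\,dW\Big| .
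\]
The stochastic integral has quadratic variation at most $2d_{kl}^2(U_k+U_l)$. So the right side tends to $0$ in probability, and $\Lambda^k$ converges in $L^2(0,\vartheta)$ in probability. The function $F$ is a quadratic polynomial in $\Lambda$, whose coefficients are bounded and Lipschitz in $P$ on $\{|P|\le c,\ N\ge\lambda I\}$. Hence every term of the equation converges.
\end{proof}

Next we define the Picard map, which solves the problem up to the first jump.

\begin{lemma}\label{one}
Let $p$ be an $\mathbb S^n$-valued family with $p(T,\cdot)=G$. Suppose that $(T_1,p(T_1,\alpha_{T_1}))$ is $\lambda$-convex for every initial regime. Then there is a continuous family $P=:\Theta p$ with $N\ge\lambda I$, $P(T,\cdot)=G$ and
\begin{equation}\label{frozen}
dP(t,i)=-\Big[F(t,i,P,\Lambda)+\sum_{j\ne i}q_{ij}\big(p(t,j)-P(t,i)\big)\Big]dt+\Lambda(t,i)\,dW,
\end{equation}
such that gluing $P$ and $p$ gives the optimal Riccati process of this pair. Where it is defined, $\Theta p$ is nondecreasing in $p$ and in $R$.
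\end{lemma}

\begin{proof}
Fix $i$ and take $i_0=i$. Choose $c_0$ so that $J_\tau(x;0)\le c_0|x|^2$ for the given pair and all $\tau,x$. For $l\ge1$ put
\[
\vartheta_l=\inf\Big\{t:\int_0^tq_i\,ds\ge l\Big\}\wedge T,\qquad G_l=G(i)1_{\{\vartheta_l=T\}}+c_0I\,1_{\{\vartheta_l<T\}} .
\]
Let $\kappa_l=\tau_1\wedge\vartheta_l$. Let $\xi_l=p(\tau_1,\alpha_{\tau_1})$ on $\{\tau_1\le\vartheta_l\}$, and $\xi_l=G_l$ otherwise. The cost of a control for $(\kappa_l,\xi_l)$ is at least the cost of its extension by zero for the given pair. So $(\kappa_l,\xi_l)$ is $\lambda$-convex. By $(\mathscr A0)$, a.s.\ $\vartheta_l=T$ for all large $l$, and then $(\kappa_l,\xi_l)$ coincides with the given pair.

We first solve \eqref{frozen} on $[0,\vartheta_l]$ with terminal value $G_l$. Put
\[
\beta(t)=e^{-\int_0^tq_i\,ds},\qquad \Pi(t)=\int_0^t\beta(s)\sum_{j\ne i}q_{ij}(s)p(s,j)\,ds .
\]
Then $|\Pi|\le\|p\|$, and $e^{-l}\le\beta\le1$ on $[0,\vartheta_l]$. The substitution $\hat P=\beta P+\Pi$, $\hat\Lambda=\beta\Lambda$ turns \eqref{frozen} into $d\hat P=-\beta F(t,i,P,\Lambda)dt+\hat\Lambda\,dW$. This is the equation of Lemma \ref{SXY}, with the coefficients $A,B,C,D$ of regime $i$ and the bounded weights
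\begin{gather*}
\hat Q=\beta Q-\Pi A-A^\top\Pi-C^\top\Pi C,\qquad \hat S=-B^\top\Pi-D^\top\Pi C,\\
\hat R=\beta R-D^\top\Pi D,\qquad \hat G=\beta(\vartheta_l)G_l+\Pi(\vartheta_l).
\end{gather*}
After $\vartheta_l$ we set $\hat R=I$ and set $A,B,C,D,\hat Q,\hat S$ equal to zero. By It\^o's formula for $\la\Pi X,X\ra$, the cost of an $\F^W$-progressive $u$ from $X(0)=0$ is $\E\int_{\vartheta_l}^T|u|^2dt$ plus
\[
\E\Big[\int_0^{\vartheta_l}\beta\Big(\la QX,X\ra+\la Ru,u\ra+\sum_{j\ne i}q_{ij}\la p(t,j)X,X\ra\Big)dt+\beta(\vartheta_l)\la G_lX(\vartheta_l),X(\vartheta_l)\ra\Big].
\]
By \eqref{first}, this expression is the cost of $u$ for the pair $(\kappa_l,\xi_l)$. It is therefore at least
\[
\lambda\E\int_0^{\kappa_l}|u|^2dt=\lambda\E\int_0^{\vartheta_l}\beta|u|^2dt\ge\lambda e^{-l}\E\int_0^{\vartheta_l}|u|^2dt .
\]
So Lemma \ref{SXY} applies. Its generator vanishes after $\vartheta_l$, so $\hat P(\vartheta_l)=\hat G$. We obtain a bounded solution $P^l$ of \eqref{frozen} on $[0,\vartheta_l]$ with terminal value $G_l$, and keep it constant after $\vartheta_l$.

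For $0<\eps<\lambda$, the same construction with $R-\eps I$ gives $P^l_\eps$. Put $P^l_0=P^l$. By the description of the value in Lemma \ref{SXY}, $P^l_\eps$ is nonincreasing in $\eps\in[0,\lambda)$. Gluing $P^l_\eps$ and $p$ gives a Riccati process for $(\kappa_l,\xi_l)$ and the weight $R-\eps I$. Apply Lemma \ref{basic}(ii)(a), using the larger values of $\eps$. It shows that each of these processes is optimal, and that $R+D^\top P^l_\eps D\ge\lambda I$.

By Lemmas \ref{basic}(iii) and \ref{stab} and transfer, for each $\eps$ the $P^l_\eps$ are bounded uniformly in $l$ and $i$, and converge in ucp to some $P_\eps$. Lemma \ref{closed}, applied on each $[0,\vartheta_l]$, shows that $P_\eps$ solves \eqref{frozen} on $[0,T]$ for the weight $R-\eps I$. Its terminal value is $G(i)$. Set $P(\cdot,i)=P_0$. Since $P_{\lambda/2}\le P_0$, the glued process is optimal by Lemma \ref{basic}(ii)(a). Monotonicity follows from \eqref{min} and transfer.
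\end{proof}

The iterates of $\Theta$ converge, and their limit has the exit value of the starting family.

\begin{lemma}\label{iter}
Let $p$ be an $\mathbb S^n$-valued family with $p(T,\cdot)=G$ that has an exit value. Put $\xi_k=p(T_k,\alpha_{T_k})$, and suppose that $(T_k,\xi_k)$ is $\lambda$-convex for all $k\ge1$ and all initial regimes. Then SRE \eqref{SRE} has a regular solution $P$ with $P^\partial=p^\partial$.
\end{lemma}

\begin{proof}
For $0\le\eps<\lambda$, let $\Theta_\eps$ be the map of Lemma \ref{one} for the weight $R-\eps I$. We show by induction that the families $P^0_\eps=p$, $P^{k+1}_\eps=\Theta_\eps P^k_\eps$ are well defined and nonincreasing in $\eps$. For $P^1_\eps$ this follows from Lemma \ref{one}.

Suppose it holds up to some $k\ge1$. Gluing $P^k_\eps,\dots,P^0_\eps$ on $[T_1,T_{k+1}]$ gives a Riccati process with terminal value $\xi_{k+1}$. It is optimal by Lemma \ref{basic}(ii)(a), again using a larger $\eps$. Take any control on $[0,T_1]$, with initial state $0$, and continue it by the feedback of this process. The extended control is square integrable. By \eqref{sq}, its cost for $(T_{k+1},\xi_{k+1})$ equals the cost of the original control for $(T_1,P^k_\eps(T_1,\alpha_{T_1}))$, both computed with $R-\eps I$. The latter pair is therefore $(\lambda-\eps)$-convex for this weight. Lemma \ref{one} now defines $P^{k+1}_\eps$ and gives its monotonicity in $\eps$.

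Fix $\eps$, and glue $P^k_\eps,\dots,P^0_\eps$ on $[0,T_k]$. The result $\sP^k_\eps$ is a Riccati process for $(T_k,\xi_k)$, and it is optimal for the same reason. By Lemmas \ref{basic}(iii) and \ref{stab}, these processes are bounded uniformly in $k$ and $i_0$, and converge in ucp to a c\`adl\`ag process $\sP_\eps$. By transfer, $P^k_\eps(\cdot,i)$ converges in ucp to some $P_\eps(\cdot,i)$ for each $i$, and $\sup_k\|P^k_\eps\|<\infty$. The terms
\[
f^k=\sum_{j\ne i}q_{ij}\big(P^{k-1}_\eps(\cdot,j)-P^k_\eps(\cdot,i)\big)
\]
are bounded by $cq_i$. Since $\sum_{j\ne i}\int_0^Tq_{ij}dt<\infty$, they converge to $\sum_jq_{ij}P_\eps(\cdot,j)$ in $L^1(0,T)$ in probability. By Lemma \ref{closed}, $P_\eps$ solves \eqref{SRE} for the weight $R-\eps I$. As $P_{\lambda/2}\le P_0$, the solution $P=P_0$ is regular.

Finally, $\sP_0(t)=P(t,\alpha_t)$ for $t<\zeta$. Since $\sP_0$ has left limits, $P$ has an exit value. Moreover,
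\[
|P(T_k,\alpha_{T_k})-\xi_k|\le\sup_t|\sP_0(t)-\sP^k_0(t)|\longrightarrow0\quad\text{in probability}.
\]
Hence $P^\partial=p^\partial$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Step 1: exit values.} Let $P$ be a solution. By \eqref{glue}, the process $P(t,\alpha_t)$ stopped at $T_k$ is a Riccati process. Lemma \ref{basic}(i) and monotone convergence give $\E\int_0^{T_\infty}(|\Lambda|^2+|F|)dt<\infty$ along $\alpha$. The processes
\[
P(t\wedge T_k,\alpha_{t\wedge T_k})+\int_0^{t\wedge T_k}F\,ds,\qquad k\ge1,
\]
are thus martingales dominated by one integrable variable. Their terminal values form a uniformly integrable martingale in $k$, and so converge a.s.\ and in $L^1$. Hence $P^\partial$ exists.

Put $\sP(t)=P(t,\alpha_t)$ for $t<T_\infty$, and $\sP(t)=P^\partial$ for $t\ge T_\infty$. Then $\sP+\int_0^{\cdot\wedge T_\infty}F\,ds$ is a martingale. Its bracket with $W$ is continuous, and so equals $\int_0^{\cdot\wedge T_\infty}\Lambda\,ds$. Therefore $\sP$ is a Riccati process for $(T_\infty,P^\partial)$.

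\emph{Step 2: the linear case.} If $B=D=0$ and $R=I$, every terminal pair is $1$-convex. So Lemma \ref{iter} applies to every $\mathbb S^n$-valued family that has an exit value, with $G=p(T,\cdot)$. If also $A=C=Q=0$, then \eqref{SRE} reduces to \eqref{kol}. Working entrywise, we conclude that the exit value of any family $p$ is that of some $h\in\HH(p(T,\cdot))$. By Step 1, every harmonic family satisfies
\begin{equation}\label{rep}
h(t,\alpha_t)=\E_th^\partial\qquad\text{on }\{t<\zeta\}.
\end{equation}
By transfer, $h$ is determined by $h^\partial$, and $h\ge0$ if $h^\partial\ge0$.

Let $\phi(i)$ be $\mathcal F^W_T$-measurable and bounded uniformly in $i$. The family $p(t,i)=\phi(i)1_{\{t=T\}}$ yields a member of $\HH(\phi)$ with exit value $\phi(\alpha_T)1_{\{\zeta>T\}}$. The family $p(t,i)=1_{\{t<T\}}$ yields a scalar $e\in\HH(0)$ with $e^\partial=1_{\{\zeta\le T\}}$. Thus $\HH(\phi)$ is never empty. For non-explosive rates all its members have the same exit value, so it is a singleton. Otherwise $e\ge0$ is not identically zero, and $\HH(\phi)$ is uncountable.

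\emph{Step 3: proof of (i).} Let $P$ be regular. By Step 1 and Lemma \ref{basic}(ii)(a), $\sP$ is optimal and $(T_\infty,P^\partial)$ is $\eps$-convex, with $\eps$ independent of $i_0$. So the unique $h\in\HH(G)$ with $h^\partial=P^\partial$ lies in $\HH_c$. By \eqref{min} and transfer, $h$ determines $P$.

Conversely, let $h$ be $\lambda$-convex. By Step 2, the system \eqref{SRE} with $(B,D,R)$ replaced by $(0,0,I)$ has a solution $p$ with $p^\partial=h^\partial$. By Step 1 and \eqref{sq}, $\la p(T_k,\alpha_{T_k})x,x\ra$ is the cost of the zero control from $(T_k,x)$ for the pair $(T_\infty,h^\partial)$. This cost does not involve $B,D,R$. Applying \eqref{convex} to controls that vanish after $T_k$, we see that $(T_k,p(T_k,\alpha_{T_k}))$ is $\lambda$-convex for the original coefficients. Lemma \ref{iter} gives a regular solution with exit value $h^\partial$.

\emph{Step 4: proof of (ii).} If $h\le h'$, then $P\le P'$ by \eqref{min} and transfer. If $P\le P'$, then $h^\partial\le(h')^\partial$, and $h\le h'$ by \eqref{rep}. Formula \eqref{rep} also gives $\|h-h'\|\le\|P-P'\|$. The bound on $\|P\|$ is Lemma \ref{basic}(iii). Let $X$ be the optimal state for $\sP$ from $(t,x)$. Using its control in the other problem, we get
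\[
\la(\sP'(t)-\sP(t))x,x\ra\le\|h-h'\|\,\E_t\sup|X|^2\le c\,\|h-h'\|\,|x|^2 .
\]
Exchanging the two solutions and using transfer completes (ii).

\emph{Step 5: proof of (iii)--(v).} For non-explosive rates, $\HH(G)$ is a singleton. Otherwise, if $h\in\HH_c$, the families $h+seI$, $s\ge0$, are distinct members of $\HH_c$. This proves (iii).

Assume $(\mathscr A2)$. A nonnegative $h\in\HH(G)$ is $\lambda$-convex, and its regular solution is nonnegative by \eqref{min}. Conversely, let $P\ge0$ be any solution, and let $h\ge0$ be the harmonic family with $h^\partial=P^\partial$. By Lemma \ref{basic}(ii)(b), $\sP$ is optimal. So $P$ coincides with the regular solution that corresponds to $h$. By \eqref{rep}, the harmonic family with exit value $G(\alpha_T)1_{\{\zeta>T\}}$ is the smallest nonnegative member of $\HH(G)$. By (ii), it gives the smallest nonnegative solution. Adding $seI$ preserves nonnegativity, so the uniqueness criterion follows as in (iii). This proves (iv).

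For (v), apply Lemma \ref{basic}(i) in $\F^W$ to $P(\cdot,i)$, with the additional drift $f=\sum_jq_{ij}P(\cdot,j)$. It satisfies $|f|\le2\|P\|q_i$.
\end{proof}

\subsection{Solvability of adjoint BSDE \eqref{adj}}
We use the standard device of adjoining a constant coordinate to the state. The pair $\bar X=(X^\top,1)^\top$, $\bar u=u-r$ solves a homogeneous problem with control weight $R$ and coefficients
\begin{gather*}
\bar A=\begin{pmatrix}A&b+Br\\0&0\end{pmatrix},\quad
\bar B=\begin{pmatrix}B\\0\end{pmatrix},\quad
\bar C=\begin{pmatrix}C&\sigma+Dr\\0&0\end{pmatrix},\quad
\bar D=\begin{pmatrix}D\\0\end{pmatrix},\\
\bar Q=\begin{pmatrix}Q&-Qq\\-(Qq)^\top&\la Qq,q\ra\end{pmatrix},\qquad
\bar G=\begin{pmatrix}G&-Gg\\-(Gg)^\top&\la Gg,g\ra\end{pmatrix}.
\end{gather*}
Write the unknowns of the enlarged Riccati system as
\[
\bar P=\begin{pmatrix}P&-K\\-K^\top&Y\end{pmatrix},\qquad
\bar\Lambda=\begin{pmatrix}\Lambda&-L\\-L^\top&Z\end{pmatrix}.
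\]
Block multiplication gives $\bar N=N$ and $\bar\Gamma=(\Gamma,\ r-v)$. The upper left block of $\bar F$ is $F$, and its lower right entry is $\chi$. The negative of its upper right block is
\[
(A-B\Gamma)^\top K+(C-D\Gamma)^\top L+Qq-P(b+Br)+\big(\Gamma^\top D^\top P-C^\top P-\Lambda\big)(\sigma+Dr).
\]
Since $PB+C^\top PD+\Lambda D=\Gamma^\top N$, the terms containing $r$ add up to $-\Gamma^\top Rr$. Thus the blocks $P$ and $K$ of a solution of the enlarged system solve \eqref{SRE} and \eqref{adj}.

\begin{proof}[Proof of Theorem \ref{th2}]
Let $h\in\HH_c$ correspond to $P$, and let $\psi\in\HH(Gg)$. Let $w\in\HH(\la Gg,g\ra)$ have exit value $\la Gg,g\ra(\alpha_T)1_{\{\zeta>T\}}$. Then
\[
\bar h=\begin{pmatrix}h&-\psi\\-\psi^\top&w\end{pmatrix}\in\HH(\bar G).
\]
If the enlarged state starts from $0$, its last coordinate stays $0$. So $\bar h$ satisfies \eqref{convex} with the same $\lambda$ as $h$. Theorem \ref{th1} gives a regular solution $\bar P$ with $\bar P^\partial=\bar h^\partial$. Its upper left block is a regular solution of \eqref{SRE} with exit value $h^\partial$, and hence equals $P$. Its block $K$ solves \eqref{adj}, with $K^\partial=\psi^\partial$.

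Let $K'$ be any solution of \eqref{adj}. Let $\Phi$ solve, along $\alpha$,
\[
d\Phi=(A-B\Gamma)\Phi\,dt+(C-D\Gamma)\Phi\,dW,\qquad\Phi(0)=I .
\]
Since $\int_0^{T_\infty}|\Gamma|^2dt<\infty$ a.s., $\Phi$ is continuous and invertible on the closed interval $[0,T_\infty]$. Since $\sP$ is optimal, $\sup|\Phi|\in L^2$. By \eqref{glue} and It\^o's formula,
\begin{equation}\label{dual}
\Phi(t)^\top\big(K'(t,\alpha_t)-K(t,\alpha_t)\big)
\end{equation}
is a local martingale on each $[0,T_k]$. It is dominated by $c\sup|\Phi|$, so it is a martingale there, and its values at $T_k$ converge a.s.\ and in $L^2$. As $\Phi(T_\infty)$ is invertible, $K'$ has an exit value. If $(K')^\partial=K^\partial$, then \eqref{dual} vanishes, and $K'=K$ by transfer.

By Step 2 above, $(K')^\partial$ is the exit value of exactly one member of $\HH(Gg)$. This proves the bijection. Existence and the uniqueness criterion follow from the same step. The BMO property is Theorem \ref{th1}(v) for $\bar P$.
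\end{proof}

\subsection{Optimal control and optimal value}
\begin{proof}[Proof of Theorem \ref{th3}]
The cost \eqref{cost} is the cost of the enlarged problem for the pair $(T_\infty,\bar h^\partial)$ and the initial state $\bar x=(x^\top,1)^\top$. Since $\bar u+\bar\Gamma\bar X=u+\Gamma X-v$, identity \eqref{sq} reads
\[
J(x,i_0,u)=\la\bar P(0,i_0)\bar x,\bar x\ra+\E\int_0^{T_\infty}\la N(u+\Gamma X-v),u+\Gamma X-v\ra\,dt .
\]
The Riccati process of $\bar P$ is optimal, so the feedback \eqref{fb} produces a square integrable control. As $N\ge\eps I$, a control is optimal exactly when it satisfies \eqref{fb}. The closed-loop equation has only one solution, so the optimal control is unique. The value is
\[
\la P(0,i_0)x,x\ra-2\la K(0,i_0),x\ra+Y(0,i_0).
\]
The martingale property in Step 1, applied to the lower right entry of $\bar P$, gives $Y(0,i_0)=\E[w^\partial+\int_0^{T_\infty}\chi\,dt]$. This is \eqref{val}.
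\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Let $\zeta_0=0$, and let $\zeta_1=\zeta,\zeta_2,\dots$ be the successive explosion times of the restarted process. Given $W$ and the past, a restart is followed by no further jump with probability at least $\sum_j\pi_je^{-\int_0^Tq_j\,ds}>0$. Hence a.s.\ only finitely many explosions occur by time $T$. Given $W$, the chain started from $(t,i)$ has the law of the chain started from $(0,i)$ and conditioned on $\{\tau_1>t\}$. This event has positive conditional probability. Identities for exit values therefore hold at every $\zeta_l\le T$, $l\ge1$.

For a family $p$, write $\pi p(t)=\sum_j\pi_jp(t,j)$. Let $P^0$ be the smallest nonnegative solution. Given $P^k$, the process $\pi P^k$ is bounded, nonnegative and continuous. By Step 2 and Theorem \ref{th1}(iv), there is a nonnegative solution $P^{k+1}$ with exit value $\pi P^k(\zeta)$ on $\{\zeta\le T\}$. Put
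\[
\sP^k(t)=P^{k-l}(t,\alpha_t)\qquad\text{for }\zeta_l\le t<\zeta_{l+1},\quad 0\le l\le k,
\]
and stop this process at $\zeta_k\wedge T$. By the argument of Step 1, it satisfies the equation of a Riccati process between explosions. Its jump at $\zeta_l$ is
\[
P^{k-l}(\zeta_l,\alpha_{\zeta_l})-\pi P^{k-l}(\zeta_l).
\]
This has mean zero given $\mathcal F_{\zeta_l-}$, so it belongs to the martingale part. Thus $\sP^k$ is a nonnegative Riccati process, and it is optimal by Lemma \ref{basic}(ii)(b). Its terminal pair is $\lambda$-convex. Its terminal value is bounded by $\|P^0\|$, and a.s.\ equals $G(\alpha_T)$ for large $k$.

By Lemmas \ref{basic}(iii) and \ref{stab}, the $\sP^k$ are uniformly bounded and converge in ucp. By transfer and Lemma \ref{closed}, $P^k$ converges to a nonnegative solution $P$. Passing to the limit in $\sP^k(\zeta-)=\pi P^{k-1}(\zeta)$ gives the first condition in \eqref{bc}.

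Conversely, let $P$ be any nonnegative solution satisfying this condition. The same argument shows that $P(t,\alpha_t)$ is an optimal Riccati process for $(T,G(\alpha_T))$. By \eqref{min} and transfer, $P$ is unique.

The enlarged coefficients also satisfy $(\mathscr A2)$. Applying the above to them gives a solution $\bar P$ whose upper left block is $P$ and whose block $K$ satisfies \eqref{bc}. Let $K'$ be another solution of \eqref{adj} satisfying \eqref{bc}. The jumps of \eqref{dual} at the explosion times then have conditional mean zero. So \eqref{dual} is a local martingale on $[0,T]$, dominated by $c\sup|\Phi|\in L^2$, with terminal value $0$. Hence $K'=K$. The feedback and the value follow from \eqref{sq} for $\bar P$, as in the proof of Theorem \ref{th3}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BP} M. T. Barlow and P. Protter, On convergence of semimartingales, \emph{S\'eminaire de Probabilit\'es XXIV}, Lecture Notes in Math. 1426, Springer, 1990, 188--193.
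\bibitem{Bismut} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 14 (1976), 419--444.
\bibitem{CL} Y. Chen and P. Luo, Non-homogeneous stochastic linear-quadratic optimal control problems with multi-dimensional state and regime switching, arXiv:2404.00382 (2024).
\bibitem{DT} F. Delbaen and S. Tang, Harmonic analysis of stochastic equations and backward stochastic differential equations, \emph{Probab. Theory Related Fields} 146 (2010), 291--336.
\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: A stochastic value-flow approach, arXiv:2605.13204 (2026).
\bibitem{Doob} J. L. Doob, Markoff chains---denumerable case, \emph{Trans. Amer. Math. Soc.} 58 (1945), 455--473.
\bibitem{Du} K. Du, Solvability conditions for indefinite linear quadratic optimal stochastic control problems and associated stochastic Riccati equations, \emph{SIAM J. Control Optim.} 53 (2015), 3673--3689.
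\bibitem{Dynkin} E. B. Dynkin, \emph{Diffusions, Superdiffusions and Partial Differential Equations}, American Mathematical Society, 2002.
\bibitem{Feller} W. Feller, On the integro-differential equations of purely discontinuous Markoff processes, \emph{Trans. Amer. Math. Soc.} 48 (1940), 488--515.
\bibitem{FB} M. D. Fragoso and J. Baczynski, Optimal control for continuous-time linear quadratic problems with infinite Markov jump parameters, \emph{SIAM J. Control Optim.} 40 (2001), 270--297.
\bibitem{HSX1} Y. Hu, X. Shi and Z. Q. Xu, Constrained stochastic LQ control with regime switching and application to portfolio selection, \emph{Ann. Appl. Probab.} 32 (2022), 426--460.
\bibitem{HSX2} Y. Hu, X. Shi and Z. Q. Xu, Non-homogeneous stochastic LQ control with regime switching and random coefficients, arXiv:2201.01433 (2022).
\bibitem{KT} M. Kohlmann and S. Tang, Minimization of risk and linear quadratic optimal control theory, \emph{SIAM J. Control Optim.} 42 (2003), 1118--1142.
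\bibitem{Peng} S. Peng, Stochastic Hamilton--Jacobi--Bellman equations, \emph{SIAM J. Control Optim.} 30 (1992), 284--304.
\bibitem{Reuter} G. E. H. Reuter, Denumerable Markov processes and the associated contraction semigroups on $l$, \emph{Acta Math.} 97 (1957), 1--46.
\bibitem{SXZ} G. Shao, Z. Q. Xu and Q. Zhang, Stochastic LQ optimal control with random coefficients and a terminal mean-field cost, arXiv:2605.26721 (2026).
\bibitem{SXY} J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: Closed-loop representation of open-loop optimal controls, \emph{Ann. Appl. Probab.} 31 (2021), 460--499.
\bibitem{Tang} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: Linear stochastic Hamilton systems and backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003), 53--75.
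\bibitem{WLXZ} J. Wen, X. Li, J. Xiong and X. Zhang, Stochastic linear-quadratic optimal control problems with random coefficients and Markovian regime switching system, \emph{SIAM J. Control Optim.} 61 (2023), 949--979.
\bibitem{Wonham} W. M. Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM J. Control} 6 (1968), 681--697.
\bibitem{ZDM} F. Zhang, Y. Dong and Q. Meng, Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients, \emph{SIAM J. Control Optim.} 58 (2020), 393--424.
\end{thebibliography}
\end{document}
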